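# Universal Rates for Regression: A Short Proof via Rank Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Attias, Hanneke, Kalavasis, Karbasi and Velegkas (2024) gave a trichotomy for realizable regression under the cut-off loss: the optimal universal rate of a class is exponential, nearly linear, or arbitrarily slow. We give a short, self-contained proof. We assign to each sample an ordinal rank that cannot increase when examples are added, and observe that the rank of an i.i.d. sample stops changing exponentially fast. This observation replaces the Gale-Stewart games, their simulation on the data, the estimation of their convergence time and the aggregation over batches. A single lemma gives both the linear and the arbitrarily slow lower bound. The proof also closes the factor-two gap between the scales of the original upper and lower bounds. The same lemmas yield the companion theorem for the absolute loss.

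**Keywords:** Regression, Universal Rates, Ordinal Ranks, Sample Compression

## 1. Introduction

A learning curve records how the error of an algorithm decays as it receives more data from one fixed source. The theory of universal learning of Bousquet et al. (2021) asks which decay rates a hypothesis class permits when the constants may depend on that source. For binary classification there are only three answers.

Attias et al. (2024) took this question to regression. They found three rates for the cut-off loss and infinitely many for the absolute loss. Their argument combines infinite games, online learning, partial concept classes and the uniform theory of realizable regression. In this work we prove their two main theorems directly, and we invoke no earlier result of learning theory.

### 1.1. The Learning Task and Universal Rates

Let $\mathcal X$ be a Polish space and $\mathcal Y=\mathbb Q\cap[0,1]$, with the discrete topology. Section 2 works equally for any countable $\mathcal Y\subset[0,1]$. We make the usual measurability assumption on the class: $\mathcal H=\{h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $h:\Theta\times\mathcal X\to\mathcal Y$.

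A distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ is *realizable* if $\inf_{h\in\mathcal H}\Pr_{\mathcal D}[h(x)\ne y]=0$. The cut-off loss at scale $\gamma$ and the absolute loss of $f:\mathcal X\to[0,1]$ are
$$\mathrm{er}^\gamma_{\mathcal D}(f)=\Pr_{\mathcal D}\big[|f(x)-y|>\gamma\big],\qquad \mathrm{er}_{\mathcal D}(f)=\mathbf E_{\mathcal D}|f(x)-y|.$$
A learner is a sequence of universally measurable maps $(\mathcal X\times\mathcal Y)^n\times\mathcal X\to[0,1]$. We write $\hat h_n$ for its output on $n$ i.i.d. examples, and $L^\gamma_{\mathcal D}(\hat h_n)$ and $L_{\mathcal D}(\hat h_n)$ for the expectations of its two losses.

**Definition 1 (Learning Rates; Bousquet et al., 2021).** A *rate* is a function $R$ with values in $(0,1]$ that tends to $0$.

- $\mathcal H$ is *learnable at rate $R$* if some learner has, for each realizable $\mathcal D$, expected loss at most $CR(cn)$ for all $n$.
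- $\mathcal H$ is *not learnable faster than $R$* if every learner has, for some realizable $\mathcal D$, expected loss at least $CR(cn)$ for infinitely many $n$.

The constants $C,c>0$ may depend on $\mathcal D$. The rate $R$ is *optimal* if both statements hold. The class *requires arbitrarily slow rates* if the second holds for every $R$.

The class is *non-trivial at scale $\gamma$* if two of its members agree at one point and differ by more than $2\gamma$ at another.

### 1.2. Main Results

The main theorem is Theorem 1 of Attias et al. (2024). We also allow $\gamma=0$, which is classification with countably many labels.

**Theorem 1 (Cut-Off Loss).** *Let $\gamma\in[0,1)$ and let $\mathcal H$ be non-trivial at scale $\gamma$. Under the $\gamma$-cut-off loss, $\mathcal H$ falls into exactly one of three cases.*

1. *Its optimal rate is $e^{-n}$.*
2. *It is learnable with expected loss $O(\log^2 n/n)$, but not faster than $1/n$.*
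3. *It is learnable with expected loss tending to $0$, but requires arbitrarily slow rates.*

The next result is their Theorem 2.

**Theorem 2 (Absolute Loss).** *The following hold under the absolute loss.*

- *(a) A class that is non-trivial at scale $0$ either has optimal rate $e^{-n}$, or is not learnable faster than $R$ for any $R(n)=o(1/n)$.*
- *(b) Some class is learnable with expected loss $o(1/n)$ for each realizable distribution, but not faster than any given $R(n)=o(1/n)$.*
- *(c) Some class has optimal rate $1/n$.*
- *(d) For each rate $R$ with $nR(n)$ non-decreasing, some class is learnable at rate $R$, but not faster than any $R'=o(R)$.*

**Trees and Universal Rates.** The cases of Theorem 1 are determined by two kinds of trees, which we define after the statement.

**Theorem 3 (Combinatorial Characterization).** *Let $\gamma\in[0,1)$. The following hold under the $\gamma$-cut-off loss, with all trees taken at scale $\gamma$.*

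- *(a) If $\mathcal H$ has no infinite Littlestone tree, it is learnable at rate $e^{-n}$.*
- *(b) If it has one, it is not learnable faster than $1/n$.*
- *(c) If $\mathcal H$ has no infinite OIG-Littlestone tree, it is learnable with expected loss $O(\log^2 n/n)$.*
- *(d) If it has one, it requires arbitrarily slow rates.*

A *sample* is a finite sequence of examples from $\mathcal X\times\mathcal Y$. It is *realizable* if some $h\in\mathcal H$ fits it exactly. We write $ST$ for concatenation. We call $S$ a *subsample* of $S'$, written $S\subseteq S'$, if every example of $S$ occurs in $S'$; order and multiplicity are ignored. For $x\in\mathcal X^k$ and $y\in\mathcal Y^k$, we write $(x,y)$ for the sample $((x_i,y_i))_{i\le k}$, and $y_{-i}$ for $y$ with coordinate $i$ deleted.

**Definition 2 (Forks).** A *leave-one-out rule* is a tuple of maps $g_1,\dots,g_k:\mathcal Y^{k-1}\to[0,1]$. It *misses* coordinate $i$ of $y\in\mathcal Y^k$ if $|g_i(y_{-i})-y_i|>\gamma$. A finite set $W\subset\mathcal Y^k$ is *easy* if some rule misses at most $k/3$ coordinates of every $y\in W$, and *hard* otherwise.

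A *$k$-fork at scale $\gamma$* is a pair $(x,W)$ with $x\in\mathcal X^k$ and $W\subset\mathcal Y^k$ hard. Its *outcomes* are the samples $(x,y)$ with $y\in W$.

**Definition 3 (Trees).** In a *$(k_\ell)$-tree*, each internal node at level $\ell=1,2,\dots$ carries a $k_\ell$-fork and has one child for each outcome. The *sample of a node* is the concatenation of the outcomes that lead to it from the root. The class *has* the tree if all these samples are realizable. A *Littlestone tree* is the case $k_\ell=1$, and an *OIG-Littlestone tree* is the case $k_\ell=\ell$.

For $k=1$ a rule is a single number, so $W$ is hard exactly when two of its labels differ by more than $2\gamma$. For general $k$, a rule is an orientation of the one-inclusion graph (OIG) of $W$, except that it may predict any value in $[0,1]$.

Allowing these extra values makes the characterization exact. Attias et al. (2024) prove their upper bounds from trees with parameter $\gamma$ and their lower bounds from trees with parameter $2\gamma$ (see their footnote 4), which leaves the classes in between untreated. Appendix A derives their bounds from ours.

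### 1.3. Simplifications Compared to Prior Work

The earlier proofs feed the data, in order, to a winning strategy of an infinite game. The strategy eventually stops changing, but the analysis gives no rate for this. The learner therefore estimates a time by which the strategy has probably stopped, runs it on many batches of that length, and aggregates the results.

We use a rank that depends only on the *set* of examples and is monotone in that set. Consider the least rank that an i.i.d. sample attains with positive probability. If one block of the data attains it, then so does the whole sample. The blocks are independent, so this fails with exponentially small probability. The blocks appear only in the analysis.

| Step in Attias et al. (2024) | Replacement |
|---|---|
| Two Gale-Stewart games and an imported theorem on measurable winning strategies | One recursive definition (Lemma 4) |
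| Online learner, pattern avoidance, time estimation, aggregation over batches | Stabilization of the rank (Lemma 5) |
| Imported PAC bound, its extension to partial classes, uniform-to-universal reduction | One compression argument with finitely many labels (Section 2.3) |
| Four lower bound constructions, using Fatou's lemma or an imported PAC lower bound | One choice of a branch (Lemma 7) |

Besides basic measure theory, we use Hoeffding's inequality, the minimax theorem for finite games, and two textbook facts about analytic sets in Polish spaces (Kechris, 1995).

- **(F1)** Analytic sets are universally measurable. They include the Borel sets and are closed under countable unions, countable intersections, projections and Borel preimages.
- **(F2)** (Boundedness; Kechris, Theorem 31.1.) Let $\prec$ be an analytic relation with no infinite chain $t_0\succ t_1\succ\cdots$. Then there are a countable ordinal $\delta$ and an ordinal-valued map $\varphi<\delta$ such that $t'\prec t$ implies $\varphi(t')<\varphi(t)$.

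These two facts serve only to make the learners measurable. Every well-founded relation has such a map $\varphi$, and (F2) adds that $\delta$ is countable.

### 1.4. Related Work

**PAC Regression and Compression.** Learning from leave-one-out rules goes back to Haussler et al. (1994). Attias et al. (2023) characterized realizable regression by a scaled version of their one-inclusion graph. Høgsgaard et al. (2026) give bounds without logarithms in terms of the scaled graph dimension.

Section 2.3 uses the known passage from weak learning to compression (Freund, 1995; Moran and Yehudayoff, 2016; David et al., 2016). It aggregates by medians, as in Hanneke et al. (2019) and Attias et al. (2023), and ends with the counting argument of Littlestone and Warmuth (1986). We include the proofs.

**Universal Rates.** The game-based method of Bousquet et al. (2021) underlies the multiclass results of Kalavasis et al. (2022) and Hanneke et al. (2023), the fine-grained bounds of Bousquet et al. (2023), and the agnostic theory of Hanneke and Moran (2026). The argument of Attias et al. (2024) is the only earlier one for Theorems 1 and 2 that we know.

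Our rank is a variant of the ordinal Littlestone dimension of Bousquet et al. (2021), who also use (F2) to obtain measurability. Predicting a label that preserves the rank is the idea of the Standard Optimal Algorithm of Littlestone (1988). Restrictions that preserve the Littlestone dimension also appear in private learning (Ghazi et al., 2021). Choosing a hard branch as a function of the learner comes from the arbitrarily slow lower bound of Attias et al. (2024). The threshold and block examples in Section 3.2 are theirs as well.

Our contributions are the stabilization argument, a form of the rank that lets this argument serve both upper bounds, and the common form of the lower bounds.

### 1.5. Further Remarks and Open Problems

We recover the bound $O(\log^2 n/n)$ of Attias et al. (2024) and do not improve it. Pabbaraju (2026) removed the logarithmic factors in uniform multiclass learning. We leave open whether they can be removed from Theorem 1 for every $\gamma>0$.

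## 2. Universal Rates for Cut-Off Loss

Fix $\gamma\in[0,1)$. A function $f$ *errs* on $(x,y)$ if $|f(x)-y|>\gamma$. Below, "measurable" refers to the $\sigma$-algebra generated by the analytic sets. By (F1), such maps are universally measurable and remain measurable after a Borel change of their arguments.

### 2.1. The Rank of a Sample

**Lemma 4 (Rank).** *Suppose $\mathcal H$ has no infinite $(k_\ell)$-tree. Then there are a measurable map $\rho$ from samples to a countable set of ordinals, and a measurable map $\kappa$ from realizable samples to $\{k_1,k_2,\dots\}$, such that:*

- *(R1) If $S\subseteq S'$, then $\rho(S)\ge\rho(S')$.*
- *(R2) If $S$ is realizable, then every $\kappa(S)$-fork has an outcome $T$ with $\rho(ST)<\rho(S)$.*

**Proof.** For a set $P$ of samples, let
$$\partial_kP=\{S:\text{ some $k$-fork has } ST\in P\text{ for all its outcomes }T\}.$$
Let $P_0$ be the set of realizable samples. For countable ordinals $\alpha>0$, define
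$$P_\alpha=P_0\cap\bigcap_{\beta<\alpha}\ \bigcap_{\ell\ge1}\partial_{k_\ell}P_\beta. \tag{1}$$

The set $P_0$ is closed under taking subsamples. It is analytic, being the projection along $\Theta$ of a Borel set. The operation $\partial_k$ preserves both properties. For analyticity, note that it consists of a finite intersection over $y\in W$, a projection along $x\in\mathcal X^k$, and a countable union over hard sets $W$. By induction, every $P_\alpha$ is analytic and closed under taking subsamples.

We next show that some $P_\delta$ is empty. A $(k_\ell)$-tree of finite depth is specified by its sets $W$, for which there are countably many choices, and by a finite tuple of points of $\mathcal X$. These trees therefore form a Polish space. Write $t'\prec t$ if $t'$ extends $t$ by one level and $\mathcal H$ has $t'$. This relation is analytic. It has no infinite descending chain, since the union of such a chain would be an infinite tree of $\mathcal H$. Take $\varphi$ and $\delta$ from (F2).

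We claim that $\varphi(t)\ge\alpha$ whenever the samples of all leaves of $t$ lie in $P_\alpha$. Indeed, given $\beta<\alpha$, (1) lets us attach to each leaf a fork of the required size so that the samples of all new leaves lie in $P_\beta$. The resulting tree $t'$ satisfies $t'\prec t$, so by induction $\varphi(t)>\varphi(t')\ge\beta$. This proves the claim. Applied to the tree that consists only of a root, it shows that the empty sample is not in $P_\delta$. Hence $P_\delta=\emptyset$.

Define
$$\rho(S)=\min\{\alpha: S\notin P_\alpha\}\le\delta.$$
Closure under subsamples gives (R1). If $S$ is realizable, then by (1) there are $k\in\{k_1,k_2,\dots\}$ and $\beta<\rho(S)$ with $S\notin\partial_kP_\beta$. Let $\kappa(S)$ be the least such $k$. Every $\kappa(S)$-fork then has an outcome $T$ with $\rho(ST)\le\beta<\rho(S)$, which is (R2). The level sets of $\rho$ and $\kappa$ are countable Boolean combinations of analytic sets, so both maps are measurable. ∎

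Let $S_n$ denote the first $n$ terms of an i.i.d. sequence $(X_i,Y_i)\sim\mathcal D$.

**Lemma 5 (Stabilization).** *Let $\rho,\kappa$ be as in Lemma 4 and let $\mathcal D$ be realizable. There are integers $m,k$ and constants $C,c>0$ such that, for every $n$, the following event $G_n$ has probability at least $1-Ce^{-cn}$: the sample $S_{n+1}$ is realizable, and some $A\subseteq S_n$ of length $m$ satisfies*
$$\rho(A)=\rho(S_{n+1})\qquad\text{and}\qquad\kappa(A)=k.$$

**Proof.** Each $S_n$ is almost surely realizable, since this fails with probability at most $n\inf_{h\in\mathcal H}\Pr[h(x)\neq y]=0$.

Let $\alpha$ be the least ordinal such that $\Pr[\rho(S_m)=\alpha]>0$ for some $m\ge1$, and fix such an $m$. Because $\rho$ takes countably many values, $\alpha$ exists, and almost surely $\rho(S_n)\ge\alpha$ for all $n$. Choose $k$ with
$$p:=\Pr[\rho(S_m)=\alpha,\ \kappa(S_m)=k]>0.$$
The sample $S_n$ contains $\lfloor n/m\rfloor$ independent blocks of length $m$. With probability at least $1-(1-p)^{\lfloor n/m\rfloor}$, one of these blocks $A$ has $\rho(A)=\alpha$ and $\kappa(A)=k$. By (R1), it satisfies $\alpha=\rho(A)\ge\rho(S_{n+1})\ge\alpha$. ∎

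### 2.2. Exponential Rates for Cut-Off Loss

The lower bound is the standard two-point argument (Schuurmans, 1997; Bousquet et al., 2021).

**Proposition 6.** *A class that is non-trivial at scale $\gamma$ is not learnable faster than $e^{-n}$.*

**Proof.** Let $h_1,h_2\in\mathcal H$ agree at $x$ and differ by more than $2\gamma$ at $x'$. Let $\mathcal D_j$ be uniform on $(x,h_j(x))$ and $(x',h_j(x'))$. Under either distribution, with probability $2^{-n}$ the sample consists of $n$ copies of $(x,h_1(x))$. The prediction made at $x'$ from this sample errs for at least one $j$. So the two expected losses sum to at least $2^{-n-1}$, and one of them is at least $2^{-n-2}$ for infinitely many $n$. ∎

**Proof of Theorem 3(a).** Apply Lemma 4 with $k_\ell=1$. Given a test point $x$, let
$$V(x)=\{y\in\mathcal Y:\ \rho(S_n\,(x,y))=\rho(S_n)\}.$$
Predict $\frac12(\inf V(x)+\sup V(x))$, or $0$ if $V(x)$ is empty. This is measurable because $\mathcal Y$ is countable.

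Suppose $G_n$ holds. No two labels in $V(x)$ differ by more than $2\gamma$, since they would form a $1$-fork contradicting (R2). So the prediction is within $\gamma$ of every label in $V(x)$. Moreover, $A\subseteq S_n\subseteq S_{n+1}$ gives $\rho(S_n)=\rho(S_{n+1})$, that is, $Y_{n+1}\in V(X_{n+1})$. Thus the learner does not err on $(X_{n+1},Y_{n+1})$, and $L^\gamma_{\mathcal D}(\hat h_n)\le Ce^{-cn}$. ∎

### 2.3. Near Linear Rates for Cut-Off Loss

When $k_\ell=\ell$, the labelings that preserve the rank form an easy set. Its leave-one-out rule is a weak learner, and a median of logarithmically many weak predictors fits the whole sample.

**Proof of Theorem 3(c).** Apply Lemma 4 with $k_\ell=\ell$.

*The learner.* For each $k$ and each finite $W\subset\mathcal Y^k$, fix a leave-one-out rule $g^W$, chosen to witness easiness whenever $W$ is easy. Fix an enumeration of $\mathcal Y$, and let $\mathcal Y_b$ be the finite set of labels listed no later than $b$. For a sample $A$, a label $b$ and $x\in\mathcal X^k$, put
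$$W_{A,b}(x)=\{y\in\mathcal Y_b^k:\ \rho(A\,(x,y))=\rho(A)\}.$$
For a sample $T=(x,y)$ of length $k$ and an index $i\le k$, define the *weak predictor*
$$w_{A,b,T,i}(u)=g_i^W(y_{-i}),\qquad\text{where } W=W_{A,b}(x_1,\dots,x_{i-1},u,x_{i+1},\dots,x_k).$$
Its *size* is $|A|+|T|+1$. It is *built from $S_n$* if $A,T\subseteq S_n$ and $b$ is a label occurring in $S_n$.

Let $r=\lfloor18\ln n\rfloor+1$. The learner finds the least $d$ for which some pointwise median of $r$ weak predictors, each built from $S_n$ and of size at most $d$, errs on no example of $S_n$. It outputs such a median, breaking ties by a fixed order on the lengths, indices and sample positions used. If there is none, it outputs $0$. This procedure depends only on the labels and on countably many comparisons of ranks, so it is measurable.

*A small $d$ suffices.* Fix a realizable $\mathcal D$ and take $m,k$ from Lemma 5. Suppose $G_n$ holds, with witness $A$. Let $b$ be the label of $S_n$ that comes last in the enumeration. We have two facts.

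- Every set $W_{A,b}(x)$ with $x\in\mathcal X^k$ is easy, by (R2).
- If $T=(x,y)\subseteq S_n$ has length $k$, then $y\in W_{A,b}(x)$. This follows from (R1), since $A\subseteq AT\subseteq S_{n+1}$ and $\rho(A)=\rho(S_{n+1})$.

Let $Q$ be any distribution on the examples of $S_n$. Draw $T=(x,y)\sim Q^k$ and an independent uniform index $i\le k$. The predictor $w_{A,b,T,i}$ does not depend on $(x_i,y_i)$, so that example can serve as its test point. By the two facts,
$$\mathbf E\,\mathrm{er}_Q^\gamma(w_{A,b,T,i})=\Pr\big[g^{W_{A,b}(x)}\text{ misses coordinate $i$ of }y\big]\le\tfrac13.$$

By the minimax theorem, there is a single distribution on the finitely many pairs $(T,i)$ under which $w_{A,b,T,i}$ errs on each example of $S_n$ with probability at most $1/3$. Draw $r$ predictors independently from it. By Hoeffding's inequality, the probability that at least half of them err on a given example is at most $e^{-r/18}<1/n$.

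So for some draw, on every example of $S_n$, more than half of the predictions lie within $\gamma$ of the label. Their median then does too. Hence on $G_n$ the learner succeeds with $d\le d_0:=m+k+1$.

*Generalization.* A weak predictor of size at most $d_0$ built from $S_n$ is described by $|A|$, $|T|$, $i$ and at most $d_0$ positions in the sample. The medians of $r$ such predictors therefore have at most $N=(d_0^3n^{d_0})^r$ descriptions.

Let $n$ be large enough that $d_0r\le n/2$. For a fixed description, at least $n/2$ examples are unused, and they are independent of the median it describes. The probability that this median has loss above $\varepsilon$ and yet errs on no example of $S_n$ is thus at most $e^{-\varepsilon n/2}$. Take $\varepsilon=2\ln(Nn)/n$ and sum over descriptions. This gives
$$L^\gamma_{\mathcal D}(\hat h_n)\le\frac{2\ln(Nn)}n+\frac1n+Ce^{-cn}=O\Big(\frac{\log^2n}{n}\Big).\qquad∎$$

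### 2.4. Linear and Arbitrarily Slow Rates for Cut-Off Loss (Lower Bounds)

In the next lemma the scale may depend on the level. This does not affect the proof, and we use it in Section 3.

**Lemma 7 (Hard Branch).** *Suppose $\mathcal H$ has an infinite $(k_\ell)$-tree whose forks at level $\ell$ are at scale $\gamma_\ell$. Fix levels $2\le\ell_1<\ell_2<\cdots$ and integers $n_0=1$ and $n_j\ge2n_{j-1}$. For every learner there is a realizable $\mathcal D$ such that, for all $j\ge1$,*
$$L_{\mathcal D}^{\gamma_{\ell_j}}(\hat h_{n_j})\ge\frac1{96}\min\Big\{\frac{k_{\ell_j}}{n_j},\ \frac1{n_{j-1}}\Big\}.$$

**Proof.** Put $p_j=\frac18\min\{k_{\ell_j}/n_j,\,1/n_{j-1}\}$. Then $\sum_{s>j}p_s\le1/(4n_j)$ for all $j\ge0$.

Call a pair $(\ell,i)$ with $i\le k_\ell$ a *slot*. Spread mass $p_j$ evenly over the slots of level $\ell_j$, and give the remaining mass to the slot $(1,1)$. A branch of the tree fills slot $(\ell,i)$ with the $i$-th example of its $\ell$-th outcome, and so defines a distribution $\mathcal D$ on examples. This distribution is realizable: a hypothesis that fits the first $\ell$ levels can disagree only on deeper slots, whose mass tends to $0$.

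We choose the branch from the root downwards, taking arbitrary outcomes at levels outside $\{\ell_j\}$. Suppose we have reached the fork $(x,W)$ at level $\ell_j$, and write $k=k_{\ell_j}$ and $n=n_j$. Let $E_i$ be the event that the $n$ training slots avoid $(\ell_j,i)$ and all deeper levels. By a union bound,
$$\Pr[E_i]\ge1-n\Big(\frac{p_j}k+\frac1{4n}\Big)\ge\frac12.$$

If we fill this level with $(x,y)$, then the conditional law of $\hat h_n(x_i)$ given $E_i$ is determined by $y_{-i}$ and the choices already made. Let $g_i(y_{-i})$ be a median of that law. This defines a leave-one-out rule. Since $W$ is hard, the rule misses more than $k/3$ coordinates of some $y\in W$. Continue the branch along this $y$.

For a missed coordinate $i$, the median lies outside $[y_i-\gamma_{\ell_j},\,y_i+\gamma_{\ell_j}]$. Given $E_i$, the prediction $\hat h_n(x_i)$ therefore lies outside this interval with probability at least $1/2$, however the branch continues. Summing over the missed slots gives
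$$L_{\mathcal D}^{\gamma_{\ell_j}}(\hat h_n)\ge\frac k3\cdot\frac{p_j}k\cdot\frac12\cdot\frac12=\frac{p_j}{12}.\qquad∎$$

**Proof of Theorem 3(b).** Here $k_\ell=1$. Take $\ell_j=j+1$ and $n_j=2^j$. Lemma 7 gives expected loss at least $1/(96n_j)$ at sample size $n_j$. ∎

**Proof of Theorem 3(d).** Here $k_\ell=\ell$. Given a rate $R$, choose $n_j\ge2n_{j-1}$ with $R(n_j)\le1/n_{j-1}$, and take $\ell_j=n_j$. Lemma 7 gives expected loss at least $R(n_j)/96$ at sample size $n_j$. ∎

### 2.5. Concluding the Proof

**Proof of Theorem 1.** We first check that every class is learnable with expected loss tending to $0$. Fix a countable algebra that generates the Borel sets of $\mathcal X$. Enumerate as $f_1,f_2,\dots$ the $\mathcal Y$-valued simple functions over this algebra.

Under any $\mathcal D$, each Borel function $\mathcal X\to\mathcal Y$ agrees with some $f_j$ outside a set of arbitrarily small probability. So $\inf_j\mathrm{er}^0_{\mathcal D}(f_j)=0$ when $\mathcal D$ is realizable. Output the first of $f_1,\dots,f_n$ that has the fewest disagreements with $S_n$. By Hoeffding's inequality and a union bound, the expected loss is at most
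$$\min_{j\le n}\mathrm{er}^0_{\mathcal D}(f_j)+O\big(\sqrt{\log n/n}\big)\longrightarrow0.$$

Theorem 3 and Proposition 6 now place $\mathcal H$ in

- case 1, if it has no infinite Littlestone tree;
- case 2, if it has an infinite Littlestone tree but no infinite OIG-Littlestone tree;
- case 3, if it has an infinite OIG-Littlestone tree.

These conditions cover all classes, and the three cases are mutually exclusive. So exactly one case holds, and each case is equivalent to its condition. ∎

## 3. Universal Rates for Absolute Loss

We transfer the results of Section 2 through the inequalities
$$\gamma\cdot\mathrm{er}^\gamma_{\mathcal D}(f)\le\mathrm{er}_{\mathcal D}(f)\le\mathrm{er}^0_{\mathcal D}(f). \tag{2}$$
In particular, the lower bounds of Theorem 3(b) and (d), at any scale $\gamma>0$, also hold for the absolute loss.

### 3.1. Exponential Rates and Sublinear Lower Bounds

**Proof of Theorem 2(a).** Suppose $\mathcal H$ has no infinite Littlestone tree at scale $0$. Then Theorem 3(a) and (2) give the rate $e^{-n}$. It is optimal by Proposition 6 and (2), because $\mathcal H$ is non-trivial at some positive scale.

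Now suppose $\mathcal H$ has such a tree. Level $\ell$ has finitely many forks, so they are all forks at some common scale $\gamma_\ell>0$. Given $R(n)=o(1/n)$, take $\ell_j=j+1$ and choose $n_j\ge2n_{j-1}$ with $n_jR(n_j)\le\gamma_{j+1}$. Lemma 7 and (2) give
$$L_{\mathcal D}(\hat h_{n_j})\ge\frac{\gamma_{j+1}}{96n_j}\ge\frac{R(n_j)}{96}.\qquad∎$$

### 3.2. Sublinear, Linear and Slower Rates are Achievable

For rational numbers $\epsilon_x\in(0,1]$, consider the class $\mathcal H_\epsilon=\prod_{x\ge1}\{0,\epsilon_x\}$ on the positive integers. The *memorizing learner* repeats the observed label at points it has seen and predicts $0$ elsewhere. If a realizable $\mathcal D$ gives mass $q_x$ to the point $x$, then
$$L_{\mathcal D}(\hat h_n)\le\sum_x\epsilon_x\,q_x(1-q_x)^n,\qquad\text{and}\qquad q_x(1-q_x)^n\le\frac1n. \tag{3}$$

**Proof of Theorem 2(b).** Take $\epsilon_x=2^{-x}$. By (3) and dominated convergence, $nL_{\mathcal D}(\hat h_n)\to0$. Placing the fork $(\ell,\{0,2^{-\ell}\})$ at every node of level $\ell$ gives an infinite Littlestone tree at scale $0$. The lower bound follows from Section 3.1. ∎

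**Proof of Theorem 2(c).** Take the thresholds $\mathbf 1\{x\ge\theta\}$ on $[0,1]$. Binary search gives an infinite Littlestone tree at scale $1/3$, and hence the lower bound.

For the upper bound, predict $1$ at $x$ if some training point $x'\le x$ has label $1$, and predict $0$ otherwise. This is wrong only if the test point is the unique leftmost point with label $1$ among all $n+1$ points. By symmetry, that has probability at most $1/(n+1)$. ∎

**Proof of Theorem 2(d).** If $nR(n)$ is bounded, then $R(n)=\Theta(1/n)$ and the class from part (b) works. Otherwise, choose $k_1<k_2<\cdots$ such that
$$R(k_\ell)=\min_{n\le k_\ell}R(n)\qquad\text{and}\qquad k_{\ell+1}R(k_{\ell+1})\ge2k_\ell R(k_\ell).$$
This is possible because $0<R(n)\to0$ and $nR(n)\to\infty$. Split the positive integers into blocks of sizes $k_\ell$. On block $\ell$, let $\epsilon_x$ equal a fixed rational $a_\ell\in[R(k_\ell)/2,\,R(k_\ell)]$. By (3) and the monotonicity of $nR(n)$, the memorizing learner satisfies
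$$L_{\mathcal D}(\hat h_n)\le\frac1n\sum_{k_\ell\le n}k_\ell R(k_\ell)+\sup_{k_\ell>n}R(k_\ell)\le2R(n)+R(n).$$

For the lower bound, the cube $\{0,a_\ell\}^{k_\ell}$ is hard at scale $\gamma_\ell=a_\ell/3$, because every rule misses each coordinate of a uniformly random vertex with probability at least $1/2$. Placing block $\ell$ with this cube at every node of level $\ell$ gives an infinite $(k_\ell)$-tree.

Given $R'=o(R)$, choose increasing levels $\ell_j\ge2$ such that $n_j:=k_{\ell_j}$ satisfies $n_j\ge2n_{j-1}$ and $R'(n_j)\le R(n_j)/n_{j-1}$. For any learner, Lemma 7 and (2) give a realizable $\mathcal D$ with
$$L_{\mathcal D}(\hat h_{n_j})\ge\frac{R(n_j)}6\cdot\frac1{96n_{j-1}}\ge\frac{R'(n_j)}{576}.\qquad∎$$

## References

I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, and G. Velegkas. Optimal learners for realizable regression: PAC learning and online learning. *NeurIPS*, 2023.

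I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, and G. Velegkas. Universal rates for regression: Separations between cut-off and absolute loss. *COLT*, PMLR 247, 2024.

O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

O. Bousquet, S. Hanneke, S. Moran, J. Shafer, and I. Tolstikhin. Fine-grained distribution-dependent learning curves. *COLT*, 2023.

O. David, S. Moran, and A. Yehudayoff. On statistical learning via the lens of compression. arXiv:1610.03592, 2016.

Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2), 1995.

B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. *STOC*, 2021.

S. Hanneke, A. Kontorovich, and M. Sadigurschi. Sample compression for real-valued learners. *ALT*, 2019.

S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

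S. Hanneke, S. Moran, and Q. Zhang. Universal rates for multiclass learning. *COLT*, 2023.

D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2), 1994.

M. M. Høgsgaard, K. G. Larsen, and L.-Y. Zou. The interplay between interpolation and aggregation in regression: Optimal sample complexity. arXiv:2605.29819, 2026.

A. Kalavasis, G. Velegkas, and A. Karbasi. Multiclass learnability beyond the PAC framework: Universal rates and partial concept classes. *NeurIPS*, 2022.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 63(3), 2016.

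C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

D. Schuurmans. Characterizing rational versus exponential learning curves. *Journal of Computer and System Sciences*, 55(1), 1997.

## Appendix A. Comparison of the Tree Definitions

We check that our results contain the four bounds behind the characterization in Theorem 4 of Attias et al. (2024). This appendix is not needed for Theorems 1–3.

**Littlestone Trees.** Their $\gamma$-Littlestone tree is binary, with a gap of at least $\gamma$ between the two labels at each node. Keeping the two extreme labels of each fork turns our Littlestone tree at scale $\gamma$ into a binary tree with gaps greater than $2\gamma$. So a class with no infinite $\gamma$-Littlestone tree in their sense has none in ours, and Theorem 3(a) gives their exponential upper bound.

Conversely, a binary tree with gaps greater than $2\gamma$ is a Littlestone tree at scale $\gamma$, so Theorem 3(b) gives their linear lower bound. The gaps in that bound must be read as strict. For rational $\gamma\in(0,1/2]$, thresholds with values in $\{0,2\gamma\}$ have an infinite tree with gaps exactly $2\gamma$, yet the constant prediction $\gamma$ has loss zero.

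**OIG-Littlestone Trees.** An *orientation* of a finite $W\subset\mathcal Y^k$ selects one vertex from each hyperedge $\{y'\in W:y'_{-i}=y_{-i}\}$, where $y\in W$ and $i\le k$. Predicting the $i$-th label of the selected vertex is a leave-one-out rule. The *$\gamma$-out-degree* of $y$ is the number of coordinates of $y$ that this rule misses at scale $\gamma$. Their $\gamma$-OIG-Littlestone tree requires, at each node with $k$ points, that every orientation have a vertex of large $\gamma$-out-degree. Depending on the version of their definition, "large" means more than $k/3$, at least $k/3$, or at least $(k-1)/3$.

A hard set meets all three requirements. So a class with no infinite $\gamma$-OIG-Littlestone tree in their sense has none in ours, and Theorem 3(c) gives their near linear upper bound.

Conversely, given a rule $g$, orient each hyperedge toward a vertex whose $i$-th label is within $\gamma$ of the prediction of $g$, if there is one, and arbitrarily otherwise. By the triangle inequality, any coordinate that this orientation misses at scale $2\gamma$ is missed by $g$ at scale $\gamma$. At a node of their $2\gamma$-OIG-Littlestone tree with $k\ge2$ points, every rule therefore misses at least $(k-1)/3\ge k/6$ coordinates of some vertex at scale $\gamma$.

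Lemma 7 uses hardness only at levels $\ell\ge2$, and only to count missed coordinates. It thus applies to their tree with $192$ in place of $96$. This gives their arbitrarily slow lower bound.
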